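\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\NN{\mathcal{NN}}

\title{The Interpolation Threshold of Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Huo showed that single-channel deep convolutional neural networks (DCNNs) of depth $\mathcal O(n^{1+\alpha})$ can interpolate $n$ samples and still approximate the regression function. We ask at what depth these networks first become able to interpolate, and whether they can already generalize there. For filter length $s\ge2$, ``identical-in-middle'' biases and continuously distributed labels, we prove that the least interpolating depth is almost surely $(1+o(1))\,n/(5s-1)$, under a mild condition on the input distribution. Thus, once one rescaling per layer is discounted, the network fits asymptotically one real label per parameter, although its filters and middle biases are shared across whole layers. At a depth with the same leading term, there are interpolants which attain the minimax learning rate over Sobolev classes up to a logarithmic factor. No downsampling, pooling or fully-connected layer is used.
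\end{abstract}

\section{Introduction}

The interpolation threshold of a family of models is the size at which it becomes able to fit noisy data exactly. It separates the underparameterized regime from the overparameterized one, in which benign overfitting is studied. For a linear model with generic features, the threshold is reached when there are as many parameters as samples. For a neural network, counting parameters gives only a necessary condition.

In this paper we locate the threshold for the zero-padded, single-channel DCNNs of \cite{Zhou2020}, in the form studied by Zhou and Huo \cite{ZH}. The width of these networks grows linearly with the depth, but every layer except the last has only $3s$ free parameters. A network of depth $J$ therefore has about $5sJ$ of them. Zhou and Huo call it underparameterized when this number is $o(n)$, and they construct interpolating networks with downsampling and $\mathcal O(n^{1+\alpha})$ parameters, $0<\alpha<1/2$. The range in between is not treated.

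Their construction stores all the labels in the last layer, and the other layers serve only to transport features. It is not evident that those layers can store anything comparable. A filter entry or a middle bias acts on a whole layer at once. A boundary bias belongs to a neuron which receives nothing from the interior of the network. Moreover, the same few parameters have to keep transporting information to every neuron of the last layer.

We make three contributions. First, we show that asymptotically all the parameters can be used at the same time. A DCNN of depth $n/(5s-1)+o(n)$ fits arbitrary real labels on any $n$ polynomially separated points, and away from these points it can be made equal to a prescribed narrow network of depth $o(n)$. Second, we show that the constant $5s-1$ is exact, and we find the corresponding constants for the other usual conventions on the biases. Third, we show that benign overfitting, with a nearly minimax rate, is possible without changing the leading term of the depth.

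Section \ref{sec:form} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:constr} contains the construction. Section \ref{sec:rates} derives the threshold and the learning rate, and Section \ref{sec:disc} discusses related work. Two auxiliary lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Deep Convolutional Neural Networks}

Fix $d\ge1$, $s\ge2$ and an integer $0\le q\le s$. We identify a vector $h=(h_0,\dots,h_{D-1})$ with the polynomial $\sum_i h_iz^i$. A filter is a real polynomial $w$ of degree at most $s$, and zero-padded convolution is multiplication by $w$. A layer is a map
\[
\RR^D\to\RR^{D+s},\qquad h\mapsto\sigma(wh-b),
\]
where $b\in\RR^{D+s}$ and $\sigma(t)=\max\{t,0\}$ acts on each coefficient. We call $b$ \emph{$q$-regular} if its entries, apart from the first $q$ and the last $q$, are all equal.

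\begin{definition}
The hypothesis space $\HH_J$ is the set of functions $x\mapsto c\cdot h^{(J)}(x)+c_*$, with $c\in\RR^{d+sJ}$ and $c_*\in\RR$, where
\[
h^{(0)}(x)=x\in\RR^d,\qquad h^{(j)}=\sigma\big(w^{(j)}h^{(j-1)}-b^{(j)}\big),\quad j=1,\dots,J,
\]
and $b^{(1)},\dots,b^{(J-1)}$ are $q$-regular. The parameters are not required to be bounded.
\end{definition}

The case $q=s-1$ gives the output functions of the ``identical-in-middle'' networks of \cite{ZH}. The case $q=s$ is the convention of \cite{Zhou2020}, and $q=0$ means one scalar bias per layer. Throughout,
\[
\kappa=3s+2q+1,
\]
which equals $5s-1$, $5s+1$ and $3s+1$ in these three cases.

We write $\NN(\omega,L)$ for the real-valued fully-connected ReLU networks with $L$ hidden layers of width $\omega\ge2$. Shallower networks can be padded to depth $L$.

\subsection{Data and Regression Function}

Let $(x^\ell,y^\ell)$, $\ell\ge1$, be independent samples from a distribution $\rho$ on $\Omega\times[-M,M]$, where $\Omega\subseteq[-1,1]^d$ and $M\ge1$. Let $f_\rho(x)=\mathbb E[y\mid x]$, let $\|\cdot\|_2$ be the $L^2$ norm of the marginal $\rho_\Omega$, and let $\pi_M$ be truncation to $[-M,M]$. We assume that for some $C_0,\gamma>0$,
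\begin{equation}\label{eq:small}
\rho_\Omega\{x:\|x-x_0\|_\infty\le t\}\le C_0t^\gamma\qquad\text{for all $x_0$ and all $t>0$.}
\end{equation}
This holds, for example, if $\rho_\Omega$ has a bounded density. The \emph{interpolation threshold} is
\[
J_n^*=\min\{J:\text{some $f\in\HH_J$ satisfies $f(x^\ell)=y^\ell$ for $\ell=1,\dots,n$}\}.
\]

\section{Main Results}\label{sec:main}

The first result is deterministic. Following \cite{ZH}, we think of $g$ as a teacher and of $f$ as an interpolating student.

\begin{theorem}\label{thm:main}
Fix $\omega\ge2$ and $A>0$. There are constants $C$ and $n_0$, depending only on $d,s,\omega,A$, with the following property. Let $n\ge n_0$, and let $x^1,\dots,x^n\in[-1,1]^d$ satisfy $\|x^\ell-x^{\ell'}\|_\infty\ge n^{-A}$ for $\ell\ne\ell'$. Let $y^1,\dots,y^n\in\RR$, and let $g\in\NN(\omega,L)$ with $L\le n$. If
\begin{equation}\label{eq:depth}
J\ge\frac n\kappa+C\Big(n^{3/4}(\log n)^{1/4}+\sqrt{nL}\Big),
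\end{equation}
then there is $f\in\HH_J$ such that $f(x^\ell)=y^\ell$ for every $\ell$, and
\[
f(x)=g(x)\qquad\text{for all $x\in[-1,1]^d$ with }\min_\ell\|x-x^\ell\|_\infty\ge n^{-A}.
\]
\end{theorem}

The second result says that the constant $\kappa$ cannot be increased.

\begin{theorem}\label{thm:threshold}
{\rm(i)} If $n>\kappa J+2d-2q$, then for any $x^1,\dots,x^n$ the set $\{(f(x^\ell))_{\ell=1}^n:f\in\HH_J\}$ has Lebesgue measure zero in $\RR^n$.

{\rm(ii)} Assume \eqref{eq:small}, and that the conditional distributions $\rho(\cdot\mid x)$ have densities. There is $C=C(d,s,\gamma)$ such that almost surely, for all large $n$,
\[
\frac{n-2d}{\kappa}\le J_n^*\le\frac n\kappa+Cn^{3/4}(\log n)^{1/4}.
\]
In particular, $J_n^*/n\to1/(5s-1)$ almost surely for the networks of \cite{ZH}.
\end{theorem}

The constant can be read off term by term. Each additional layer stores $s$ labels in its filter, one in its middle bias and $2q$ in its boundary biases. It also adds $s$ neurons to the last layer, and each of these stores two labels.

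The third result shows that, to first order, generalization costs no additional depth.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:small}, and that $f_\rho$ is the restriction of a continuous function in $W_2^r(\RR^d)$, with an integer $r>d/2$. There are constants $C,C'$, independent of $n$, such that the following holds for large $n$ and every $J\ge n/\kappa+Cn^{3/4}(\log n)^{1/4}$. With probability at least $1-(C_0+2)n^{-2}$, one can construct from the sample a function $f\in\HH_J$ which interpolates it and satisfies
\[
\|\pi_Mf-f_\rho\|_2^2\le C'\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+d}}.
\]
The construction uses $r$ and $\gamma$, but no other knowledge of $\rho$.
\end{theorem}

The exponent $2r/(2r+d)$ is the minimax one \cite{Stone}. For comparison, the best rate in \cite[Theorem 3]{ZH} is $n^{-1/3}(\log n)^2$, obtained at depth of order $n^{4/3}$ for $r>2+d/2$. That theorem requires only that $\rho_\Omega$ have no atoms, and \eqref{eq:small} is a quantitative form of this assumption.

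\section{Achieving Interpolation with One Label per Parameter}\label{sec:constr}

We first outline the proof of Theorem \ref{thm:main}. Call a vector $vz^p$ with $v>0$ a \emph{spike} of height $v$ at position $p$. The network converts its input into a spike whose height encodes a route. Nearly all the layers are arranged in long blocks. A block moves a spike by a distance determined by its height, and changes that height slightly by an amount which depends on the parameters of the block. Spikes with different routes thus read different parameters.

We choose the routes so that the map from parameters to final heights has an invertible derivative. This only allows small changes of the heights around certain base values. To obtain arbitrary labels, we subtract the base values and amplify what remains. The subtraction is cheap because all the blocks are perturbations of one block, so that the base values come from a table of size $o(n)$.

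In this section, implied constants depend only on $d,s,\omega,A$.

\subsection{The First Step: Computing at an unknown position}

We begin by applying a narrow network to the height of a spike, wherever the spike is. As in \cite{Zhou2020}, a long filter is factored into short ones. The usual way to keep the intermediate ReLUs inactive is to add large biases, but this creates boundary terms which a $q$-regular bias cannot in general cancel. The next lemma, proved in Appendix A.1, makes such biases unnecessary.

\begin{lemma}\label{lem:factor}
Let $N\ge2$ be even and let $V$ be a real polynomial of degree at most $N$. For all large $\Lambda$, there are real quadratics $w_1,\dots,w_{N/2}$ with product $V-\Lambda(1+z^N)$ such that $w_1\cdots w_j$ has positive coefficients for every $j<N/2$. Consequently, $N/2$ layers with zero biases send every nonnegative vector $h$ to $\sigma\big((V-\Lambda(1+z^N))h\big)$.
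\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $m\ge2$ and $X\in\RR^{m\times m}$. Let $\mathcal V\subset[0,\infty)^m$ be a compact set of vectors whose first and last entries are positive. There are $8m^2$ layers with zero biases which, for all $v\in\mathcal V$ and all $p$, send
\[
z^p\sum_{k=0}^{m-1}v_kz^k\qquad\text{to}\qquad z^{p+8m^2}\sum_{i=0}^{m-1}\sigma(Xv)_i\,z^i.
\]
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be $(1,2m)$ or $(2m,1)$. We use $4m^2$ layers to send $h=\sum_kv_kz^{\alpha k}$ to $z^{4m^2}\sum_i\sigma(Xv)_iz^{\beta i}$. Doing this twice, first with the identity matrix and then with $X$, proves the lemma, since layers with zero biases commute with shifts.

The integers $\beta i-\alpha k$, $0\le i,k<m$, are distinct and form a set $\mathcal D\subset(-2m^2,2m^2)$. Let $V$ be the Laurent polynomial with coefficient $X_{ik}$ at $\beta i-\alpha k$, and coefficient $-\Lambda_1$ at all the other integers of $[-4m^2,4m^2]$. Then $(Vh)_{\beta i}=(Xv)_i$.

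Let $t$ be an integer which is not one of the $\beta i$. If no $t-\alpha k$ lies in $\mathcal D$, then $(Vh)_t\le0$. Otherwise all the $t-\alpha k$ lie in $(-4m^2,4m^2)$, and we claim that $t$ and $t-\alpha(m-1)$ do not both lie in $\mathcal D$. Indeed, $t=\beta i-\alpha k$ and $t-\alpha(m-1)=\beta i'-\alpha k'$ would give
\[
\beta(i-i')=\alpha(m-1+k-k').
\]
One side is a multiple of $2m$ and the other has absolute value below $2m$, so both vanish. This forces $k=0$ and $t=\beta i$, a contradiction. Hence $(Vh)_t$ contains the term $-\Lambda_1v_0$ or the term $-\Lambda_1v_{m-1}$, and it is negative on $\mathcal V$ when $\Lambda_1$ is large.

Now apply Lemma \ref{lem:factor} to $z^{4m^2}V$ with $N=8m^2$. The correction only lowers the coefficients of $V$ at $\pm4m^2$, which are outside $\mathcal D$, so the conclusions above are unchanged.
\end{proof}

\begin{proposition}\label{prop:sim}
Let $F\in\NN(\omega,L)$. Each of the following maps is realized by $\mathcal O(L+1)$ layers with constant bias vectors:
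\begin{itemize}
\item[\rm(a)] $x\mapsto F(x)z^{\Delta}$ for $x\in[-1,1]^d$, if $F\ge0$ on this cube;
\item[\rm(b)] $vz^p\mapsto F(v)z^{p+\Delta}$ for all $p$ and all $v$ in a compact set $\mathcal K\subset(0,\infty)$, if $F\ge0$ on $\mathcal K$.
\end{itemize}
In each case the number of layers and the shift $\Delta\ge0$ depend only on $d,s,\omega,L$, and $\Delta$ is at most the number of layers.
\end{proposition}

\begin{proof}
In case (a), the filter $1$ and the bias $-2$ produce $(x_1+2,\dots,x_d+2,2,\dots,2)$. In case (b), the filter $1+2z$ and the bias $b=\frac12\min\mathcal K$ produce the two entries $v-b$ and $2v-b$, and zeros elsewhere. In both cases we have a string of positive entries of which the input and the constant $1$ are linear functions. Multiplication by $1+z$ preserves this property, so we may lengthen the string to $m=\max\{\omega+2,d+s\}$ entries.

Lemma \ref{lem:matrix} now computes in turn the strings $(1,\text{hidden layer of }F,0,\dots,0,1)$. A last application, with a matrix whose only nonzero row is the first, leaves the required spike.
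\end{proof}

We call a fully-connected ReLU network of bounded width a \emph{program}, and we use the following standard facts (see \cite{BMM,Siegel}).
\begin{itemize}
\item A continuous piecewise linear function with $k$ knots is a program of depth $\mathcal O(k)$. In particular, a table of $k$ real numbers can be looked up in depth $\mathcal O(k)$.
\item The product of $\beta\in\{0,1\}$ and $t\in[0,C]$ is $\sigma(t-C(1-\beta))$.
\item If $t$ is within $1/4$ of an integer $K\in[0,2^k)$, the leading binary digit of $K$ is $\sigma(2t-2^k+\frac32)-\sigma(2t-2^k+\frac12)$. So the digits of $K$ can be read one after another, each in bounded depth.
\end{itemize}
The next lemma attaches an integer to each sample point. It adapts the memorization scheme of \cite{VYS} and is proved in Appendix A.2.

\begin{lemma}\label{lem:dict}
Let the $x^\ell$ be as in Theorem \ref{thm:main}, and let $1\le K_\ell\le Z$ be integers, where $\log Z=\mathcal O(\log n)$. There is a program $K\ge0$ of depth $\mathcal O(\sqrt{n\log n})$ such that $K(x^\ell)=K_\ell$ for all $\ell$, and $K(x)=0$ whenever $\min_\ell\|x-x^\ell\|_\infty\ge n^{-A}$.
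\end{lemma}

\subsection{The Second Step: A block whose parameters can be read}

Let $E\ge1$ and $T\ge E+2$ be integers, and put
\[
P=sT,\qquad \bar W=\sum_{a=0}^P8^{-a^2}z^a.
\]
We consider polynomials $W$ of degree $P$ with $W_0=1$, $W_P=\bar W_P$ and $|W_a/\bar W_a-1|<1/10$ for all $a$. At $z=-8^{2a}$, the term of degree $a$ exceeds all the others together, because $0.9>2.2\sum_{j\ge1}8^{-j^2}$. So $W$ alternates in sign at these $P+1$ points and has $P$ simple negative roots, as in the classical examples of \cite{Hutchinson}. Grouping the roots in order gives $W=w_1\cdots w_T$, where each $w_j$ has $s+1$ positive coefficients, satisfies $w_j(0)=1$, and depends smoothly on $W$. Put $Q_j=w_{j+1}\cdots w_T$.

A \emph{block} consists of $T$ layers acting on vectors of some length $D$. Its filters are $w_1,\dots,w_T$, and its biases are the $q$-regular vectors $b_j$ given by
\[
-b_j=\lambda_j+z^{D+sj-q}\lambda'_j-\mu_j\mathbf 1.
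\]
Here $\lambda_j,\lambda_j'$ are polynomials of degree less than $q$, and the $\mu_j$ are scalars. We always take $\mu_1=\dots=\mu_E=0$. For $c,c'\ge0$, the \emph{base parameters} are
\begin{equation}\label{eq:base}
W=\bar W,\qquad \lambda_1=\lambda_1'=c\sum_{t<q}z^t,\qquad \lambda_j=\lambda'_j=0\ \ (j>1),\qquad \mu_j=c'\ \ (j>E).
\end{equation}
For a spike entering at position $p$, define the sets of positions
\[
C_j=[p,\,p+sj]\ \cup\ [0,\,s(j-1)+q-1]\ \cup\ [D+s-q,\,D+sj-1],
\]
omitting the last two intervals if $q=0$. These will be the active neurons. Define
\begin{gather*}
\varepsilon=\sum_{j=1}^TQ_j\big(\lambda_j+z^{D+sj-q}\lambda_j'-\mu_j\mathbf 1_{C_j}\big),\\
\Gamma=\sum_{j=1}^T\mu_jQ_j\,(1+z+\dots+z^{sj}),\qquad \Psi=\sum_{j=1}^TQ_j\lambda_j.
\end{gather*}
The vector $\varepsilon$ depends on $p$ but not on the height of the spike. It is linear in $(\lambda,\lambda',\mu)$ and smooth in $W$. We have $\deg\Gamma\le P$ and $\deg\Psi<P$.

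\begin{proposition}\label{prop:block}
{\rm(a)} Fix $D$ and $c>0$, and let $c'>0$ be small enough. For all parameters near \eqref{eq:base}, all $p$ and all $v\ge1$, the block sends $vz^p$ to $vz^pW+\varepsilon$.

{\rm(b)} Let $i=p+a$ with $0\le a\le P$. If $P\le i\le D-1$, then $\varepsilon_i=-\Gamma_a$.

{\rm(c)} Let $i=p+a$ with $0\le a\le P$. If $q\ge1$, $D\ge P$, $p<E$ and $i<P$, then
\[
\varepsilon_i=\Psi_i+\varphi(i)+\psi(a),
\]
where the functions $\varphi,\psi$ depend only on $(W,\mu)$ and vanish when $\mu=0$.

{\rm(d)} The linear maps $\lambda\mapsto\Psi$ and $\mu\mapsto\Gamma$ are injective.
\end{proposition}

\begin{proof}
(a) Consider the linear recursion
\[
h_0=vz^p,\qquad h_j=w_jh_{j-1}+\lambda_j+z^{D+sj-q}\lambda'_j-\mu_j\mathbf 1_{C_j},
\]
which ends with $h_T=vz^pW+\varepsilon$. Every term of $h_j$ is supported in $C_j$. At the base parameters with $c'=0$, the vector $h_j$ is strictly positive on $C_j$. Its entries are nondecreasing in $v$ and there are finitely many $p$. So positivity persists, uniformly in $v\ge1$, for small $c'>0$ and nearby parameters. For these parameters we also have $\mu_j\ge0$. By induction, the preactivation of layer $j$ equals $h_j>0$ on $C_j$ and $-\mu_j\le0$ elsewhere, so the output of that layer is $h_j$.

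(b) Since $\deg Q_j=P-sj$, the coefficient of $z^i$ in the $j$-th term of $\varepsilon$ involves only positions in $[i-P+sj,i]\subseteq[sj,D-1]$. As $q\le s$, this range misses the two boundary intervals of $C_j$, which contain the supports of the boundary biases. Only $-\mu_j\mathbf 1_{[p,p+sj]}$ contributes.

(c) Positions from $D$ onwards do not affect $\varepsilon_i$. If $\mu_j\ne0$, then $j>E>p$, and the first two intervals of $C_j$ have union $[0,p+sj]$. Let $S_j(t)$ be the sum of the coefficients of $Q_j$ of degree at most $t$. Then
\[
\varepsilon_i=\Psi_i-\sum_j\mu_j\big(S_j(i)-S_j(a-sj-1)\big).
\]

(d) The polynomials $z^tQ_j$, $0\le t<q$, have distinct degrees, which gives the first claim. For the second, let $j$ be the largest index with $\mu_j\ne0$. Since $s\ge2$, the filter $w_j$ has a root $\zeta\ne-1$. All the earlier terms of $\Gamma$ contain the factor $w_j$, so
\[
\Gamma(\zeta)=\mu_jQ_j(\zeta)\,\frac{1-\zeta^{sj+1}}{1-\zeta}\ne0.\qedhere
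\]
\end{proof}

Reversing all vectors and filters gives the counterparts of (c) and (d) at the right end. There positions are counted from the right, $a$ is replaced by $P-a$, and $\Psi$ is replaced by a polynomial $\Psi'$ which is linear in $\lambda'$.

Two further layers pick out a single coefficient of the output of the block.

\begin{lemma}\label{lem:select}
Let $Z\ge16$. There are two layers with constant biases with the following property. If $0\le a\le P$, $u\in[Z-\frac14,2Z]$, $v=u/\bar W_a$ and $\|\varepsilon\|_\infty\le1$, they send $vz^pW+\varepsilon$ to
\[
\Big(\frac{W_a}{\bar W_a}\,u+\varepsilon_{p+a}-\frac Z2\Big)z^{p+a+1}.
\]
\end{lemma}

\begin{proof}
We have $\bar W_{t+1}\le\bar W_t/8$. So the entries at positions $p,\dots,p+a$ lie between $0.9(Z-\frac14)-1\ge3Z/4$ and $3Z\cdot8^{P^2}$, and all other entries are at most $0.275Z+1<Z/2$. The filter $1$ with bias $Z/2$ keeps exactly the former entries, each now at least $Z/4$. The filter $z-12\cdot8^{P^2}$ with zero bias then keeps only the last of them, shifted by one place.
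\end{proof}

Finally we choose the directions in which the biases will be perturbed. With $W=\bar W$, let
\[
U=\{\mu:\mu_1=\dots=\mu_E=0,\ \Gamma_0=\Gamma_P=0\},\qquad U_L=\{\lambda:\Psi_i=0\text{ for }i<E\},
\]
and define $U_R$ in the same way from $\Psi'$. Then
\begin{equation}\label{eq:dims}
\dim U\ge T-E-2,\qquad \dim U_L,\ \dim U_R\ge qT-E.
\end{equation}
By Proposition \ref{prop:block}(d), there are sets $I\subseteq[1,P-1]$ and $I_L,I_R\subseteq[E,P-1]$ such that
\begin{equation}\label{eq:iso}
\mu\mapsto(\Gamma_a)_{a\in I},\qquad\lambda\mapsto(\Psi_i)_{i\in I_L},\qquad\lambda'\mapsto(\Psi'_i)_{i\in I_R}
\end{equation}
are isomorphisms from $U$, $U_L$, $U_R$ onto $\RR^I$, $\RR^{I_L}$, $\RR^{I_R}$. For $q=0$ the sets $I_L$ and $I_R$ are empty.

\subsection{The Third Step: Routing the samples}

\paragraph{The architecture.}
The network consists of an initial program, $B$ stages, a final program and the last layer. Each stage consists of a control program, a block, and the two layers of Lemma \ref{lem:select}. All programs are implemented by Proposition \ref{prop:sim}.

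A \emph{code} is an integer whose binary expansion consists of $16$ fields of $\lceil5\log_2n\rceil$ digits each. Codes lie in $[0,Z)$, where $Z=2^{16\lceil5\log_2n\rceil}$. Put $R=L+\sqrt{n\log n}$. The initial program will have depth $\mathcal O(R)$, and each control program will have depth $\mathcal O(\log n)$. We pad them to fixed depths of these orders, so that their shifts are known in advance. Set
\begin{equation}\label{eq:sizes}
E=\lceil C_1R\rceil,\qquad T=E+\lceil\sqrt{nR}\,\rceil,\qquad B=3+\Big\lceil\frac{n}{\kappa T-3E-3}\Big\rceil.
\end{equation}
Since $\kappa\ge7$, we have $4\le B\le4+n/T\le4+n^{1/4}$, whatever $C_1$ is. Hence the initial program and the stages contain $J_0=\mathcal O(R)$ layers outside the blocks, and we fix $C_1$ so that $d+sJ_0\le E$. For large $n$ we also have $P\le n^2$.

\paragraph{Routes.}
A \emph{route} is a sequence $(a_1,\dots,a_B)$ of integers in $[0,P]$, where $a_k$ is the offset selected in block $k$. Its \emph{length} is $\sum_ka_k$. In the output of block $k$, the selected entry lies at distances
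\begin{equation}\label{eq:pos}
i_k=\Delta_k+\sum_{j\le k}a_j,\qquad i_k'=\Delta_k'+\sum_{j\le k}(P-a_j)
\end{equation}
from the left and right ends. The numbers $\Delta_k,\Delta_k'\in[0,E)$ account for the input length and the layers outside the blocks, and they do not depend on the route. Every block after the first has $D\ge P$. Proposition \ref{prop:block}(b) applies when $i_k,i_k'\ge P$, and in that case we say that the route is \emph{interior} at $k$.

We now define \emph{slots}, each with a route. In the first four kinds, called \emph{memory slots}, $k$ ranges over $3,\dots,B-1$.
\begin{itemize}
\item \emph{Filter slots} $(k,a)$, $1\le a\le P-1$. Take $a_1=P$, $a_k=a$, $a_{k+1}=P-a$, and $a_j=0$ otherwise. The route has length $2P$ and is interior at every $j\ge3$.
\item \emph{Middle slots} $(k,a)$, $a\in I$. The route is that of the filter slot $(k,a)$.
\item \emph{Left slots} $(k,i)$, $i\in I_L$. Take $a_k=i-\Delta_k$, $a_{k+1}=P-a_k$, and $a_j=0$ otherwise. Then $i_j<E$ for $j<k$ and $i_k=i$, and the route is interior at every $j>k$. Its length is $P$.
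\item \emph{Right slots} $(k,i)$, $i\in I_R$. Take $a_k=P-i+\Delta'_k$, $a_{k+1}=P-a_k$, and $a_j=P$ otherwise. This is the mirror image of the previous case, and the length is $(B-1)P$.
\item \emph{Output slots}. There are two for each integer in $[0,BP]\setminus\{0,P,2P,(B-1)P\}$. Both use a route of that length of the form $(P,\dots,P,a,0,\dots,0)$.
\end{itemize}
By \eqref{eq:dims} and \eqref{eq:sizes}, the number of slots is at least
\[
(B-3)\big((s+2q+1)T-3E-3\big)+2(BP-3)\ \ge\ (B-3)(\kappa T-3E-3)\ \ge\ n.
\]
We assign the samples to distinct slots. If the two output slots of one length hold samples with different labels, the slot with the larger label is called \emph{high}. All other output slots are \emph{low}.

\paragraph{Codes and control.}
Every route above has at most four runs of equal nonzero entries. Twelve fields of the code of a slot record the first index, the last index and the squared entry of these runs. One field records the kind of the slot (filter, middle, left, right, low or high) as a positive integer. The remaining three are table indices, specified in Lemma \ref{lem:table}. The code $0$ describes the route $(0,\dots,0)$ and is reserved for inputs far from the sample.

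Stage $k$ receives a spike of height $u_{k-1}-Z/2$, where $u_{k-1}$ is within $1/4$ of $Z+K$ for one of these codes $K$. Its control program reads $K$ and extracts $a_k^2$. It then multiplies $u_{k-1}$ by $8^{2^t}$ for each binary place $t$ at which $a_k^2$ has the digit $1$. This takes depth $\mathcal O(\log n)$ and gives the height $u_{k-1}/\bar W_{a_k}$. As long as Proposition \ref{prop:block}(a) and Lemma \ref{lem:select} apply, the stage outputs a spike of height $u_k-Z/2$, where
\begin{equation}\label{eq:rec}
u_k=\frac{W^k_{a_k}}{\bar W_{a_k}}\,u_{k-1}+\varepsilon^k_{i_k}.
\end{equation}
Here and below a superscript $k$ refers to block $k$.

\paragraph{The perturbation.}
Give every block the base parameters \eqref{eq:base}. For $3\le k\le B-1$, add perturbations $\delta W^k_1,\dots,\delta W^k_{P-1}\in\RR$, $\delta\mu^k\in U$, $\delta\lambda^k\in U_L$ and $\delta\lambda'^k\in U_R$. Let $\theta$ be the vector of all these perturbations. Its dimension equals the number of memory slots.

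For a memory slot with code $K$, run the recursion \eqref{eq:rec} from $u_0=Z+K$. Let $\Phi(\theta)$ be the vector of the resulting numbers $u_B-u_0$, indexed by the memory slots. As a formula, $\Phi$ is smooth in $(\theta,c,c')$ near the origin.

\begin{lemma}\label{lem:rank}
For all small $c$ and $c'$, the derivative of $\Phi$ at $\theta=0$ is invertible.
\end{lemma}

\begin{proof}
By continuity we may take $c=c'=0$. All the base biases then vanish, so the first-order change of $\varepsilon^k$ is obtained from $W=\bar W$ and the bias perturbations alone. Write $\delta\Gamma^k$ and $\delta\Psi^k$ for the corresponding polynomials. Let $\theta$ lie in the kernel of the derivative.

Consider a filter or middle slot $(k,a)$ with code $K$. Its route is interior in every perturbed block. The blocks in which it selects the offset $0$ contribute nothing, since $\delta W_0=\delta\Gamma_0=0$. By Proposition \ref{prop:block}(b),
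\[
(Z+K)\Big(\frac{\delta W^k_a}{\bar W_a}+\frac{\delta W^{k+1}_{P-a}}{\bar W_{P-a}}\Big)-\delta\Gamma^k_a-\delta\Gamma^{k+1}_{P-a}=0.
\]
We show by downward induction on $k$ that $\delta W^k=0$ and $\delta\mu^k=0$, starting from the unperturbed block $B$. By the induction hypothesis, the equation reads $(Z+K)\,\delta W_a^k/\bar W_a=\delta\Gamma^k_a$. For $a\in I$ it holds with two different codes $K$, so $\delta\Gamma_a^k=0$. Then \eqref{eq:iso} gives $\delta\mu^k=0$, and the filter slots give $\delta W^k=0$.

Now consider a left slot $(k,i)$. By Proposition \ref{prop:block}(c), a perturbed block $j<k$ contributes $\delta\Psi^j_{i_j}$, which vanishes because $i_j<E$. Blocks $j>k$ contribute nothing, by part (b). Hence $\delta\Psi_i^k=0$ for all $i\in I_L$, and $\delta\lambda^k=0$ by \eqref{eq:iso}. The right slots give $\delta\lambda'^k=0$ in the same way. So the derivative is a square matrix with trivial kernel.
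\end{proof}

\begin{lemma}\label{lem:table}
There is a table $\tau_1,\tau_2,\dots$ of $\mathcal O(B+P)$ real numbers such that every coordinate of $\Phi(0)$ is a sum of three entries. The three indices depend only on the slot, and not on $c$ or $c'$.
\end{lemma}

\begin{proof}
At $\theta=0$ all blocks have the same parameters, and $u_B-u_0=\sum_j\varepsilon^j_{i_j}$. Consider a left slot $(k,i)$ and put $a=a_k$. The blocks before $k$ contribute a number which depends only on $k$. Block $k$ contributes $\Psi_i+\varphi(i)+\psi(a)$, block $k+1$ contributes $-\Gamma_{P-a}$, and each later block contributes $-\Gamma_0$. The total is a function of $k$ plus a function of $i$ plus a function of $a$. The same holds for right slots. For a filter or middle slot $(k,a)$, the total is a constant minus $\Gamma_a+\Gamma_{P-a}$. We list the values of these functions, together with $0$.
\end{proof}

\subsection{Achieving interpolation}

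\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $M'$ so that $Y_\ell=y^\ell+M'\ge1$ for all $\ell$, and $G=g+M'\ge1$ on $[-1,1]^d$.

\emph{The blocks.} Choose $c>0$ small, then $c'>0$ small, and then a small neighborhood $\Theta$ of $\theta=0$, so that Lemma \ref{lem:rank} applies and the following hold for all $\theta\in\Theta$:
\begin{itemize}
\item Proposition \ref{prop:block}(a) applies to every block, and $\|\varepsilon\|_\infty\le1$ for every entering position;
\item along every route, \eqref{eq:rec} gives $|u_k-u_0|\le1/8$ for all $k$ and all $u_0\in[Z,2Z]$.
\end{itemize}
By the inverse function theorem, $\Phi(\Theta)$ contains a neighborhood of $\Phi(0)$. So for large $\Lambda$ there is $\theta\in\Theta$ such that $\Phi(\theta)-\Phi(0)$ equals $Y_\ell/\Lambda$ at each memory slot holding a sample $\ell$, and vanishes at the empty memory slots. Fix such $\Lambda$ and $\theta$, with $\Lambda\ge8\max G$.

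\emph{The initial program.} Let $K(x)$ be given by Lemma \ref{lem:dict}, where $K_\ell$ is the code of the slot of sample $\ell$. The initial program outputs $u_0(x)-Z/2>0$, where
\[
u_0(x)=Z+K(x)+\sigma\big(G(x)/\Lambda-K(x)\big).
\]
Its depth is $\mathcal O(R)$. Let $\Omega_0$ be the compact set of points of the cube at distance at least $n^{-A}$ from all the $x^\ell$. Then $u_0(x^\ell)=Z+K_\ell$, and $u_0=Z+G/\Lambda$ on $\Omega_0$.

For these inputs, every $u_k$ stays within $1/4$ of $Z$ plus the code. By induction on $k$, the spike follows its route and \eqref{eq:rec} holds. On $\Omega_0$ the route is $(0,\dots,0)$. Since $W_0^k=1$, we get $u_B=Z+G/\Lambda+e$ there, with a constant $e$ independent of $x$. Add the entry $\tau_0=e/3$ to the table.

\emph{The final program.} This program reads the code $K$ and its table indices $t_1,t_2,t_3$. It outputs $1$ for a low slot and $1+\eta$ for a high slot, where $\eta>0$ is chosen below. In all other cases it outputs
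\[
\Lambda\,(u_B-Z-K-\tau_{t_1}-\tau_{t_2}-\tau_{t_3}).
\]
By Lemma \ref{lem:table}, this equals $Y_\ell$ for a sample in a memory slot, and it equals $G(x)$ for $x\in\Omega_0$. The depth is $\mathcal O(B+P+\log n)$.

\emph{The last layer.} The position of the spike is now a constant plus the length of its route. Take the filter $1$ and the output constant $c_*=-M'$. At the positions belonging to the lengths $0,P,2P,(B-1)P$, take bias $0$ and output coefficient $1$. At a position whose output slots hold only one label value $Y$, take bias $0$ and coefficient $Y$. At a position holding two values $Y<Y'$, take
\[
\text{bias }\ 1-\frac{\eta Y}{Y'-Y},\qquad\text{coefficient }\ \frac{Y'-Y}{\eta}.
\]
This neuron contributes $Y$ at height $1$ and $Y'$ at height $1+\eta$. At all other positions the bias and the coefficient are $0$. For small $\eta$ all the biases are nonnegative, so positions without the spike contribute nothing. Therefore $f(x^\ell)=y^\ell$ for all $\ell$, and $f=g$ on $\Omega_0$.

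\emph{The depth.} We have $R\le2n$, so \eqref{eq:sizes} gives
\[
BT\le4T+\frac{nT}{\kappa T-3E-3}=\frac n\kappa+\mathcal O\Big(T+\frac{nE}{T}\Big)=\frac n\kappa+\mathcal O(\sqrt{nR}).
\]
The remaining layers number $\mathcal O(R+B+P)=\mathcal O(\sqrt{nR})$. Since $\sqrt{nR}\le\sqrt{nL}+n^{3/4}(\log n)^{1/4}$, the total is at most the right side of \eqref{eq:depth}. Any larger depth is reached by inserting layers with filter $1$ and zero bias before the last layer.
\end{proof}

\section{The Threshold and the Learning Rate}\label{sec:rates}

Put $A=4/\gamma$. By \eqref{eq:small} and a union bound,
\begin{equation}\label{eq:sep}
\mathbb P\Big\{\min_{\ell<\ell'\le n}\|x^\ell-x^{\ell'}\|_\infty<n^{-A}\Big\}\le C_0n^{-2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:threshold}: Counting parameters modulo rescaling}

Multiply $w^{(j)}$ and $b^{(j)}$ by some $t>0$, and divide $w^{(j+1)}$ by $t$ (or $c$, if $j=J$). This changes neither the output function nor the regularity of the biases. We may therefore assume that each filter is zero or lies on the unit sphere of $\RR^{s+1}$. The parameters then range over finitely many manifolds of dimension at most
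\[
(s+2q+1)(J-1)+s+2(d+sJ)+1=\kappa J+2d-2q.
\]
The vector $(f(x^\ell))_\ell$ is a locally Lipschitz function of the parameters. Its range is a null set when $n$ exceeds this dimension, which proves (i).

Under the assumptions of (ii), the label vector has a density conditionally on the inputs, so (i) gives the lower bound almost surely. By \eqref{eq:sep} and the Borel--Cantelli lemma, almost surely the inputs are $n^{-A}$-separated for all large $n$. Theorem \ref{thm:main} with $g=0$ then gives the upper bound. \qed

\begin{remark}
If the last bias must also be $q$-regular, the threshold is $(1+o(1))\,n/(\kappa-s)$. The count above becomes $(\kappa-s)J+d+1$, and the construction applies with one output slot per length and zero bias in the last layer. For a network with one scalar bias in every layer, the constant is thus $2s+1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:rate}: Benign overfitting at the threshold}

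Let $\omega=25d+31$ and $L=\lceil(n/\log n)^{d/(4r+2d)}\rceil$. For a function $F$, put
\[
\mathcal E_n(F)=\frac1n\sum_{\ell=1}^n\Big\{(F(x^\ell)-y^\ell)^2-(f_\rho(x^\ell)-y^\ell)^2\Big\}.
\]
Let the teacher $g\in\NN(\omega,L)$ minimize the empirical squared error to within $1/n$. Its analysis is standard and rests on three published results. Implied constants may now depend on $\rho$, $M$ and $r$.

First, by \cite[Theorem 1]{Siegel}, functions in $W_2^r$ with $r>d/2$ are approximated uniformly on the cube by $\NN(25d+31,L)$ with error $\mathcal O(L^{-2r/d})$. Let $g^*$ be such an approximant of $f_\rho$. The summands of $\mathcal E_n(g^*)$ are bounded, and their mean and variance are $\mathcal O(L^{-4r/d})$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
\[
\mathcal E_n(\pi_Mg)\le\mathcal E_n(g)\le\mathcal E_n(g^*)+\frac1n=\mathcal O\Big(L^{-4r/d}+\frac{\log n}n\Big).
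\]

Second, the pseudo-dimension of a ReLU network is at most a constant times its number of parameters times its number of neurons \cite{BHLM}. For $\NN(\omega,L)$ this is $\mathcal O(L^2)$. So the largest empirical $L_1$ covering number $\mathcal N$ of the truncated class, at radius $1/(40Mn)$, satisfies $\log\mathcal N=\mathcal O(L^2\log n)$; see \cite[Theorem 9.4]{GKKW}.

Third, by \cite[Theorem 11.4]{GKKW}, for every $t>0$ we have, with probability at least $1-14\,\mathcal N\exp(-tn/(2568M^4))$,
\[
\|\pi_MF-f_\rho\|_2^2\le2\,\mathcal E_n(\pi_MF)+t+\frac1n\qquad\text{for all }F\in\NN(\omega,L).
\]
Take $t$ to be a large multiple of $L^2(\log n)/n$. Then, with probability at least $1-2n^{-2}$,
\[
\|\pi_Mg-f_\rho\|_2^2=\mathcal O\Big(L^{-4r/d}+\frac{L^2\log n}{n}\Big)=\mathcal O\Big(\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+d}}\Big).
\]

Outside the event in \eqref{eq:sep}, apply Theorem \ref{thm:main} to the sample and to $g$. Since $L\le\sqrt n$, the stated depth suffices. The student $f$ differs from $g$ on a set of $\rho_\Omega$-measure at most $nC_0n^{-A\gamma}=C_0n^{-3}$. Hence $\|\pi_Mf-\pi_Mg\|_2^2\le4M^2C_0n^{-3}$, and the triangle inequality completes the proof. \qed

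\section{Related Work, Discussions, and Conclusions}\label{sec:disc}

The idea of turning a good teacher into an interpolating student by adding thin bumps comes from \cite{LWZ} for fully-connected networks and from \cite{ZH} for DCNNs. Our teacher is a narrow fully-connected network, whereas the teacher in \cite{ZH} is itself a DCNN. Filter factorization is due to \cite{Zhou2020}, and fully-connected networks were simulated by DCNNs with downsampling in \cite{ZhouDown}. Nearly minimax rates without interpolation are known for DCNNs with pooling \cite{Lin} and with several channels \cite{YFZ}.

Interpolation at a depth of order $n$ is not difficult in itself. For $q=s$, the factorization of \cite{Zhou2020} converts a shallow interpolant into a DCNN of depth about $nd/(s-1)$. Nguyen and Hein \cite{NH} showed, under a condition on the input patches, that a convolutional layer with $n$ neurons is enough to fit $n$ real labels. The widths considered here reach $n$ at depth about $n/s$. Both arguments place the labels in the last layer, which accounts for only $2s$ of the $\kappa$ labels per layer. At the threshold, the widest layer of the networks of \cite{ZH} has only about $sn/(5s-1)$ neurons. Instance-dependent bounds for invariant convolutional networks with binary labels are given in \cite{DFG}.

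For fully-connected networks with real labels, the capacity is determined up to constant factors in \cite{MT,Madden,YY}. In \cite{MT,Madden}, a full-rank Jacobian is turned into surjectivity by subtracting a second copy of the network and rescaling, which loses a factor of two. We also subtract and rescale, but Lemma \ref{lem:table} replaces the second copy by a table of size $o(n)$. Whether rescaling is the only redundancy of a fully-connected ReLU architecture is the question of functional dimension \cite{GLMW,GM}. Theorem \ref{thm:main} gives a global statement of this kind for DCNNs: evaluation at suitable $(1-o(1))\kappa J$ points maps $\HH_J$ onto the whole space of label vectors. We know of no earlier determination of the leading constant of the interpolation threshold for these networks.

Like the results of \cite{ZH}, ours concern existence. The weights range over many orders of magnitude, and we do not claim that a training algorithm finds them or that every interpolant generalizes. We leave open the true size of $J_n^*-n/\kappa$, whether the separation of the inputs can be dropped, and the exact threshold when all biases are free.

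\section*{Appendix A}

\subsection*{A.1\quad Proof of Lemma \ref{lem:factor}}

Put $\vartheta=\pi/N$. Since $N$ is even,
\[
1+z^N=\prod_{j=1}^{N/2}\big(1+2\cos((2j-1)\vartheta)\,z+z^2\big).
\]
Positivity of such partial products is classical (compare \cite{BDPW}), and we recall the argument. With $m=2j$, the Gaussian binomial theorem shows that the product of the first $j$ factors is
\[
\prod_{l=0}^{m-1}\big(1+e^{\mathrm i(2l-m+1)\vartheta}z\big)=\sum_{t=0}^mz^t\prod_{l=1}^t\frac{\sin((m-l+1)\vartheta)}{\sin(l\vartheta)}.
\]
All these coefficients are positive when $m<N$.

The roots of $1+z^N$ are simple and nonreal. For large $\Lambda$, the polynomial $1+z^N-V/\Lambda$ is therefore a product of real quadratics close to those above, and the proper partial products still have positive coefficients. Multiplying the last factor by $-\Lambda$ gives the required factorization. If $h\ge0$, then $w_1\cdots w_jh\ge0$ for $j<N/2$, so only the last ReLU has any effect. \qed

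\subsection*{A.2\quad Proof of Lemma \ref{lem:dict}}

Put $\delta=n^{-A}$. Choose $\xi\in\RR^d$ so that the numbers $t_\ell=\xi\cdot x^\ell$ are distinct. Sort them and split them into $\lceil n/m\rceil$ groups of at most $m=\lceil\sqrt{n/\log n}\,\rceil$ consecutive values. Enclose the groups in the interiors of disjoint closed intervals.

Round each $x^\ell$ to a point $\tilde x^\ell$ of a fixed dyadic grid with $\|\tilde x^\ell-x^\ell\|_\infty\le\delta/4$. The record $(\tilde x^\ell,K_\ell)$ takes $\mathcal O(\log n)$ binary digits. Concatenate the records of each group into one integer, padding with records whose second entry is $0$.

Let $S$ be a continuous piecewise linear function which equals the integer of a group on the interval of that group. Let $\chi\ge0$ be a continuous piecewise linear function which equals $Z$ at every $t_\ell$ and vanishes outside the intervals. Both can be chosen with $\mathcal O(n/m)$ knots.

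The program computes $S(\xi\cdot x)$, reads $m$ records $(\tilde x,\tilde K)$ from it digit by digit, and accumulates
\[
H(x)=\sum_{(\tilde x,\tilde K)}\sigma\Big(\tilde K-\frac{4Z}\delta\,\sigma\big(\|x-\tilde x\|_\infty-\tfrac\delta4\big)\Big)\ \ge0.
\]
It outputs $K(x)=\min\{H(x),\chi(\xi\cdot x)\}$.

If $\xi\cdot x$ lies outside the intervals, then $K(x)=0$, whatever was read. Otherwise the records are read exactly. The term of sample $\ell$ equals $K_\ell$ at $x=x^\ell$. It vanishes if $\|x-x^\ell\|_\infty\ge\delta$, because then $\|x-\tilde x^\ell\|_\infty\ge3\delta/4$. This gives both required properties. The width is $\mathcal O(d)$, and the depth is $\mathcal O(n/m+m\log n)=\mathcal O(\sqrt{n\log n})$. \qed

\end{document}
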